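\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{shuffle}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
\newcommand{\bl}{\boldsymbol{\ell}}
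\newcommand{\Lf}{L^{\infty-}}

\title[Global universality without exponential moments]{Global universality without exponential moments: sharp thresholds for discrete-time signatures of It\^o processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We determine how fast the volatility of an It\^o process may grow if linear functionals of its time-extended discrete-time signature are to be dense in $L^p$. Let the drift grow at most linearly, and the volatility at most like the power $\beta\le 1$ of the running maximum. On a fixed partition, density holds for all such processes if and only if $\beta\le 1/2$. As the mesh vanishes, it holds for all of them if and only if $\beta\le 2/3$. For each larger $\beta$ it fails for a driftless equation in $\R^4$ with a time-dependent coefficient that is Lipschitz in space. If, however, the norm of the volatility is asymptotic to a regularly varying function of the norm of the state, then vanishing-mesh density holds for every index $\beta\in(0,1)$. This covers the CEV model with these exponents. In all the positive cases the expected signature determines the law of the process, although the marginals at all positive times may be moment-indeterminate.
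\end{abstract}

\maketitle

\section{Introduction}

Signature methods represent a functional of a data stream as a linear combination of iterated integrals. In practice the stream is observed at finitely many times, and the iterated integrals are those of its piecewise linear interpolation. Ceylan and Pr\"omel~\cite{CP26} proved that linear functionals of this discrete-time signature are dense in $L^p$ whenever the interpolated path has an exponential moment, and they verified this condition for a class of Gaussian processes. In particular, solutions of stochastic differential equations can be approximated using the signature of the driving Brownian motion.

Usually, though, one observes the solution and not the noise. Once its volatility grows faster than a square root, the solution need not have any exponential moment. This raises the question whether the signature of the \emph{observed} process is still universal.

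The criteria known to us do not decide this question, because each of them forces the terminal value to be moment-determinate. The continuous-time theorem of \cite{CP25}, which builds on the weighted Stone--Weierstra\ss{} theorem of \cite{CST}, assumes an exponential moment of a rough path norm. Chevyrev et al.~\cite[Theorem~2.4]{CFLLOT} obtain $L^p$-density when the expected signature has infinite radius of convergence. For the related problem of recovering the law from the expected signature, Chevyrev and Lyons~\cite{CL} assume an infinite radius, Zhao~\cite[Corollary~19.2]{Zhao} a positive radius, and Hager and Pelizzari~\cite[Theorem~1.5]{HP} moment-determinate marginals. Tail assumptions can be avoided by normalizing the signature~\cite{CO}, and for suitable diffusions one can first transform the path to constant volatility~\cite{GWZ}. Both procedures change the features, and the second requires knowledge of the model.

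In this paper we show that, for the unmodified signature of an It\^o process, determinacy of the marginals is not necessary, and we locate the actual threshold. Consider processes $\d X_t=b_t\dd t+\sigma_t\dd W_t$ with a deterministic initial value and
\begin{equation*}
  |b_t|\le K\Bigl(1+\sup_{s\le t}|X_s|\Bigr),\qquad |\sigma_t|\le K\Bigl(1+\sup_{s\le t}|X_s|\Bigr)^{\beta},\qquad \beta\in[0,1].
\end{equation*}
Three critical exponents appear.
\begin{itemize}
  \item On a \emph{fixed partition}, all these processes have universal signatures if and only if $\beta\le 1/2$. This is the range covered by \cite{CP26}.
  \item In the \emph{vanishing-mesh limit}, all of them have universal signatures if and only if $\beta\le 2/3$ (Theorems~\ref{thm: two thirds} and~\ref{thm: counterexample}). For $\beta>2/3$ we construct a driftless equation in $\R^4$, with a time-dependent coefficient that is Lipschitz in space, for which a bounded function of $X_T$ keeps a positive $L^1$-distance from the signature functionals of all levels and along all partitions.
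  \item If $|\sigma_t|$ is asymptotic to a \emph{regularly varying} function of $|X_t|$, then vanishing-mesh universality holds for every index $\beta\in(0,1)$ (Theorem~\ref{thm: regular variation}). The dimension is arbitrary, and no Markov property, smoothness or ellipticity is needed. The statement is false for $\beta=1$. For $\beta>2/3$ it is also false if ``asymptotic'' is weakened to ``comparable''.
\end{itemize}
In the positive vanishing-mesh results, one linear functional serves all sufficiently fine partitions, and adapted processes are approximated as well. Moreover, the expected signature determines the law of $X$. For instance, all of this holds for $\d X=(1+X^2)^{\beta/2}\circ\d W$ with $1/2<\beta<1$. Yet this process is universal along no fixed partition, and $X_t$ is moment-indeterminate for every $t>0$ (Proposition~\ref{prop: fixed partition}).

The gain comes from the roughness of the paths. As the mesh vanishes, the spot variance $|\sigma_t|^2$ becomes a limit of signature functionals, so that we may use polynomials in the pair $(|X_t|^2,|\sigma_t|^2)$. It is well known that an additional variable can restore determinacy; see \cite[Example~13.1]{Lyons}. The difficulty here is that, for $\beta>2/3$, both variables may be indeterminate and need not satisfy any exact relation. We construct an infinite product of polynomials, with one factor for each dyadic scale, which decays on the region where the pair lives. In the opposite direction, we show that a sufficiently wide region carries a Jensen measure, and we build such a measure on path space by a subcritical resampling procedure.

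\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: preliminaries} fixes the notation and the notions of universality. Section~\ref{sec: positive} contains the universal approximation theorems, and Section~\ref{sec: negative} shows that their thresholds are sharp. Section~\ref{sec: applications} treats local and stochastic volatility models.

\section{Preliminaries}\label{sec: preliminaries}

Fix $T>0$ and a filtered probability space $(\Omega,\cF,(\cF_t),\P)$ satisfying the usual conditions. We write $\Lf:=\bigcap_{1\le p<\infty}L^p(\P)$. With the topology given by all $L^p$-norms, this is an algebra with continuous multiplication. Vectors carry the Euclidean norm and matrices the Hilbert--Schmidt norm. For a continuous process $X$ we set $X^*_t:=\sup_{s\le t}|X_s|$ and denote its completed natural filtration by $(\cF^X_t)$. The constant $C$ may change from line to line.

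\subsection{Essentials on It\^o processes}

An \emph{It\^o process} is an $\R^d$-valued process
\begin{equation*}
  X_t=x_0+\int_0^t b_s\dd s+M_t,\qquad M_t:=\int_0^t\sigma_s\dd W_s,\qquad t\in[0,T],
\end{equation*}
where $x_0\in\R^d$, $W$ is a Brownian motion of any finite dimension, and $b,\sigma$ are progressively measurable. For $\beta\in[0,1]$ we write $X\in\cI_\beta$ if, for some constant $K$,
\begin{equation*}
  |b_t|\le K(1+X_t^*)\quad\text{and}\quad|\sigma_t|\le K(1+X^*_t)^\beta,\qquad \d t\otimes\P\text{-a.e.}
\end{equation*}
The classes $\cI_\beta$ increase with $\beta$. By the standard moment estimate under linear growth, every $X\in\cI_1$ satisfies
\begin{equation}\label{eq: moments}
  X_T^*+\operatorname*{ess\,sup}_{t\le T}\bigl(|b_t|+|\sigma_t|\bigr)\in\Lf.
\end{equation}
Moreover, for $X\in\cI_1$ Gronwall's lemma gives
\begin{equation}\label{eq: gronwall}
  1+X_t^*\le e^{KT}(1+|x_0|+M_t^*).
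\end{equation}

\begin{lemma}\label{lem: tails}
  If $X\in\cI_\beta$ with $\beta<1$, then $\E[\exp(c(1+X_T^*)^{2-2\beta})]<\infty$ for some $c>0$.
\end{lemma}

\begin{proof}
  Let $\tau$ be the minimum of $T$ and the first time at which $|X|\ge n$. For $p\ge2$ set $N_p:=\|1+X^*_\tau\|_{L^p}\in[1,\infty)$. For continuous local martingales, the Burkholder--Davis--Gundy inequality holds in $L^p$, $p\ge 2$, with a constant $C\sqrt p$; see \cite{BY}. Together with \eqref{eq: gronwall} and Jensen's inequality, it gives $N_p\le C\sqrt p\,N_p^\beta$, with $C$ independent of $n$ and $p$. Letting $n\to\infty$, we obtain $\|1+X_T^*\|_{L^p}^{2-2\beta}\le Cp$. The claim follows by expanding the exponential.
\end{proof}

\subsection{Signatures and universality}

For a partition $\pi=\{0=t_0<\dots<t_n=T\}$ with mesh $|\pi|$, let $X^\pi$ be the piecewise linear interpolation of $X$ along $\pi$. We denote by $\hbbX^\pi_t$ the signature of $s\mapsto(s,X_s^\pi)$ over $[0,t]$, time being the coordinate with index $0$. Thus, for $I=(i_1,\dots,i_k)\in\{0,\dots,d\}^k$,
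\begin{equation*}
  \langle e_I,\hbbX_t^\pi\rangle=\int_{0<s_1<\dots<s_k<t}\d X^{\pi,i_1}_{s_1}\cdots\d X^{\pi,i_k}_{s_k}.
\end{equation*}
The signature $\hbbX_t$ of $(s,X_s)$ is defined in the same way with Stratonovich integrals. A \emph{linear functional} is a finite sum $\bl=\sum_I\ell_I\langle e_I,\cdot\rangle$ with $\ell_I\in\R$. By the shuffle identity, products of linear functionals of a signature are again linear functionals of it.

Let $\cP_s$ be the algebra of real polynomials in finitely many of the variables $X^i_t$, $t\le s$. Chen's identity shows that
\begin{equation}\label{eq: chen}
  \bl(\hbbX_T^\pi)\text{ is a polynomial in }(X_t)_{t\in\pi},\text{ and hence belongs to }\cP_T.
\end{equation}
Conversely, we have $\int_0^t s^k(X^i_s-x_0^i)\dd s=k!\,\langle(e_i\shuffle e_0^{\otimes k})\otimes e_0,\hbbX_t\rangle$, and likewise for $X^\pi$; these are the coordinates used in \cite{CST,CP26}. Therefore every polynomial in $t$ and in finitely many of the integrals
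\begin{equation}\label{eq: elementary}
  \int_0^tq(s)(X_s^i-x_0^i)\dd s,\qquad q\text{ a polynomial},
\end{equation}
has the form $\bl(\hbbX_t)$, and $\bl(\hbbX_t^\pi)$ is the same expression with $X^\pi$ in place of $X$. We call such functionals $\bl$ \emph{elementary}.

\begin{definition}\label{def: universality}
  Let $X$ be an It\^o process satisfying \eqref{eq: moments}.
  \begin{enumerate}
    \item[(a)] $X$ is \emph{universal along $\pi$} if the variables $\bl(\hbbX_T^\pi)$ are dense in $L^p(\sigma(X^\pi))$ for every $p\in[1,\infty)$.
    \item[(b)] $X$ is \emph{asymptotically universal} if the following holds for all $p\in[1,\infty)$ and $\epsilon>0$. For every $F\in L^p(\cF_T^X)$ and every $(\cF^X_t)$-progressive $Y\in L^p(\d t\otimes\P)$, there are linear functionals $\bl,\bl'$ and $h>0$ such that, for all partitions with $|\pi|\le h$,
    \begin{equation*}
      \E\bigl[|F-\bl(\hbbX_T^\pi)|^p\bigr]<\epsilon\qquad\text{and}\qquad\E\Bigl[\int_0^T|Y_t-\bl'(\hbbX^\pi_t)|^p\dd t\Bigr]<\epsilon.
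    \end{equation*}
    \item[(c)] $X$ is \emph{determined by its expected signature} if every continuous semimartingale that starts at $x_0$, and whose time-extended signature over $[0,T]$ has integrable coordinates with expectation $\E[\hbbX_T]$, has the law of $X$.
  \end{enumerate}
\end{definition}

\section{Global universal approximation}\label{sec: positive}

\subsection{The closed algebra generated by a process}

We work with a closure in $\Lf$ because, unlike a closure in a single $L^p$-space, it is again an algebra. The next lemma combines the classical conditions of Cram\'er and Hardy (cf.~\cite{BC,SL}) with localization by bounded elements, an idea familiar from the multivariate moment problem~\cite{PS}.

\begin{lemma}\label{lem: algebra}
  Let $\cA$ be a closed subalgebra of $\Lf$ containing the constants, and set $\cG:=\{A\in\cF:1_A\in\cA\}$.
  \begin{enumerate}
    \item[(i)] $\cG$ is a $\sigma$-field containing the null sets, and every $\cG$-measurable element of $\Lf$ belongs to $\cA$.
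    \item[(ii)] Let $Y\in\cA$ and $c>0$. If $\E[e^{c|Y|}]<\infty$, or if $Y\ge0$ and $\E[e^{c\sqrt Y}]<\infty$, then $Y$ is $\cG$-measurable.
    \item[(iii)] Let $Y\in\cA$. If there are $A_n\in\cG$ with $\P(A_n)\to1$ and $\E[e^{|Y|}1_{A_n}]<\infty$, then $Y$ is $\cG$-measurable.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Since $\cA$ is an algebra, $\cG$ is stable under complements and finite intersections. Dominated convergence gives stability under increasing unions, and it allows us to pass from simple functions to their limits.

  (ii) Let $1<p<\infty$ and let $F\in L^{p/(p-1)}(\sigma(Y))$ be orthogonal to all powers of $Y$. Consider $\lambda\mapsto\E[Fe^{i\lambda Y}]$ in the first case and $\lambda\mapsto\E[F\cos(\lambda\sqrt Y)]$ in the second. This function is holomorphic for $|\operatorname{Im}\lambda|<c/p$ and its Taylor series at $0$ vanishes, so it is identically zero. Uniqueness of the Fourier transform, respectively of the cosine transform on $[0,\infty)$, yields $F=0$. Hence polynomials in $Y$ are dense in $L^p(\sigma(Y))$ for every $p$. As the $L^p$-norms increase with $p$, we get $1_A\in\cA$ for all $A\in\sigma(Y)$.

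  (iii) By (ii), the variables $Y1_{A_n}\in\cA$ are $\cG$-measurable. They converge to $Y$ in probability.
\end{proof}

For an It\^o process $X$ satisfying \eqref{eq: moments}, let $\cA_s$ be the closure of $\cP_s$ in $\Lf$ and let $\cG_s$ be the associated $\sigma$-field.

\begin{lemma}\label{lem: bracket}
  Let $X$ be an It\^o process satisfying \eqref{eq: moments}. Then $\langle X^i,X^j\rangle_t\in\cA_T$ and $\langle e_I,\hbbX_t\rangle\in\cA_T$ for all $i,j,I$ and $t\le T$. Moreover, $|\sigma_t|^2\in\cA_T$ for almost every $t\le T$.
\end{lemma}

\begin{proof}
  Let $\mathcal S$ be the algebra of continuous adapted processes $Y$ with $Y_T^*\in\Lf$ and $Y_t\in\cA_T$ for all $t$. For $Y\in\mathcal S$ and $0\le i\le d$, the left-point Riemann sums of $\int_0^tY\dd X^i$ belong to $\cA_T$. They converge in every $L^p$ by the Burkholder--Davis--Gundy inequality, \eqref{eq: moments} and dominated convergence. Thus $\int Y\dd X^i\in\mathcal S$. Integration by parts gives $\langle X^i,X^j\rangle\in\mathcal S$, and Riemann sums then give $\int Y\dd\langle X^i,X^j\rangle\in\mathcal S$. The claim on the signature follows by induction from
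  \begin{equation*}
    \d\langle e_{Iij},\hbbX\rangle=\langle e_{Ii},\hbbX\rangle\dd X^j+\tfrac12\langle e_I,\hbbX\rangle\dd\langle X^i,X^j\rangle.
  \end{equation*}
  Finally, $n\int_{t-1/n}^t|\sigma_s|^2\dd s\in\cA_T$ for $n>1/t$. By the theorems of Lebesgue and Fubini, for almost every $t$ these variables converge almost surely to $|\sigma_t|^2$. By \eqref{eq: moments} they converge in $\Lf$.
\end{proof}

All our vanishing-mesh results are obtained by verifying the condition
\begin{equation}\tag{G}\label{eq: G}
  X_t\text{ is }\cG_s\text{-measurable for all }s\in(0,T]\text{ and }t\in[0,s].
\end{equation}
Our assumptions will always be inherited by shorter time horizons, so it will be enough to verify \eqref{eq: G} for $s=T$.

\begin{proposition}\label{prop: criterion}
  An It\^o process satisfying \eqref{eq: moments} and \eqref{eq: G} is asymptotically universal and determined by its expected signature. The approximations in Definition~\ref{def: universality}(b) also hold with $\hbbX$ in place of $\hbbX^\pi$.
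\end{proposition}

\begin{proof}
  By Lemma~\ref{lem: algebra}(i), $\cP_s$ is dense in $L^p(\cF_s^X)$ for all $s$ and $p$.

  \textit{Step~1: Continuous time.} For $r\in[0,T]$ let $q_n(s):=c_n(1-(s-r)^2/T^2)^n$, normalized to be a probability density on $[0,T]$. With $q=q_n$, the integral \eqref{eq: elementary} is bounded by $2X_T^*$, and it converges to $X_r^i-x_0^i$ if $t>r$ or $t=T$. Hence, for $P\in\cP_s$ of degree $N$, there are elementary $\bl_n$ with $|\bl_n(\hbbX_t)|\le C(1+X_T^*)^N$ for all $n$ and $t$, and with $\bl_n(\hbbX_t)\to P$ if $t>s$ or $t=T$. Taking $s=T$, we see that elementary functionals of $\hbbX_T$ are dense in $L^p(\cF_T^X)$.

  Next, let $s<u\le T$ and choose polynomials $\chi_n$ converging to $1_{(s,u]}$ in $L^p([0,T])$. Then the elementary processes $\chi_n(t)\bl_n(\hbbX_t)$ converge to $1_{(s,u]}(t)P$ in $L^p(\d t\otimes\P)$. The latter processes span a dense subspace of the progressive processes in $L^p(\d t\otimes\P)$.

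  \textit{Step~2: Discrete time.} For a fixed elementary $\bl$ there are $C$ and $N$ such that, whenever $|\pi|\le h$,
  \begin{equation*}
    \sup_{t\le T}|\bl(\hbbX_t^\pi)-\bl(\hbbX_t)|\le C(1+X_T^*)^N\sup_{|u-v|\le h}|X_u-X_v|.
  \end{equation*}
  The right-hand side tends to $0$ in $L^p$ as $h\to0$. Thus $X$ is asymptotically universal.

  \textit{Step~3: Determinacy.} We use the standard passage from density to determinacy, cf.~\cite{Fuglede}. Let $X'$ have the same initial value and expected signature as $X$, and write $\E'$ for expectations of functionals evaluated at $X'$. Let $Y$ be a linear combination of integrals \eqref{eq: elementary} with $t=T$, and let $z\in\C\setminus\R$. By Step~1 there are elementary functionals $P_n$ with complex coefficients such that $P_n\to(Y-z)^{-1}$ in $L^4(\P)$. Since $|(Y-z)P_n-1|^2$ is elementary,
  \begin{equation*}
    \E'\bigl[|(Y-z)P_n-1|^2\bigr]=\E\bigl[|(Y-z)P_n-1|^2\bigr]\to0.
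  \end{equation*}
  As $|Y-z|\ge|\operatorname{Im}z|$, it follows that $\E'[(Y-z)^{-1}]=\lim\E'[P_n]=\lim\E[P_n]=\E[(Y-z)^{-1}]$. So $Y$ has the same law for $X$ and $X'$. By the Cram\'er--Wold theorem, the integrals \eqref{eq: elementary} with $t=T$ have the same joint law. Countably many of these continuous maps separate the continuous paths starting at $x_0$, and therefore generate their Borel $\sigma$-field.
\end{proof}

\subsection{Universality under a growth bound}

\begin{theorem}\label{thm: two thirds}
  Let $X\in\cI_\beta$.
  \begin{enumerate}
    \item[(i)] If $\beta\le1/2$, then $X$ is universal along every partition.
    \item[(ii)] If $\beta\le2/3$, then $X$ satisfies \eqref{eq: G}. In particular, it is asymptotically universal and determined by its expected signature.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (i) By \cite[Theorem~3.4]{CP26}, $X$ is universal along $\pi$ as soon as a H\"older norm of $X^\pi$ has a finite exponential moment. For fixed $\pi$ such a norm is at most $CX_T^*$, so Lemma~\ref{lem: tails} applies.

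  (ii) By Lemma~\ref{lem: bracket}, $Q:=\int_0^T|\sigma_t|^2\dd t$ belongs to $\cA_T$. Since $\beta\le2-2\beta$,
  \begin{equation*}
    \sqrt Q\le K\sqrt T\,(1+X_T^*)^{2-2\beta}.
  \end{equation*}
  Lemmas~\ref{lem: tails} and~\ref{lem: algebra}(ii) show that $A_n:=\{Q\le n\}\in\cG_T$. The exponential martingale inequality gives
  \begin{equation}\label{eq: bernstein}
    \P\bigl((M^i)^*_T\ge r,\ Q\le n\bigr)\le2e^{-r^2/(2n)},\qquad r>0.
  \end{equation}
  With \eqref{eq: gronwall} we get $\E[e^{X_T^*}1_{A_n}]<\infty$. Now apply Lemma~\ref{lem: algebra}(iii) to each $X^i_t$.
\end{proof}

\subsection{Universality for regularly varying volatility}

A continuous function $g\colon[0,\infty)\to(0,\infty)$ is \emph{regularly varying of index $\beta$} if $g(Rx)/g(R)\to x^\beta$ as $R\to\infty$, for every $x>0$. The following is our main approximation theorem.

\begin{theorem}\label{thm: regular variation}
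  For every $\beta\in(0,1)$ there is $\epsilon_\beta>0$, depending only on $\beta$, with the following property. Let $g$ be regularly varying of index $\beta$, let $\kappa\colon[0,T]\to(0,\infty)$ be bounded and measurable, and let $X$ be an It\^o process such that, for some constant $K$ and $\d t\otimes\P$-a.e.,
  \begin{equation}\label{eq: RV}
    |b_t|\le K(1+X_t^*),\qquad\bigl||\sigma_t|^2-\kappa(t)g(|X_t|)^2\bigr|\le\epsilon_\beta\,\kappa(t)g(|X_t|)^2+K.
  \end{equation}
  Then $X$ satisfies \eqref{eq: G}. In particular, it is asymptotically universal and determined by its expected signature.
\end{theorem}

The condition on the volatility holds, for example, if $\sigma_t=\sigma(X_t)$ with $\sigma$ measurable and locally bounded, and $|\sigma(x)|/g(|x|)\to1$ as $|x|\to\infty$.

For the rest of this subsection we fix $\beta\in(0,1)$ and set
\begin{equation*}
  \rho_0:=\tfrac23(1-\beta),\qquad\rho:=\tfrac34(1-\beta),\qquad\text{so that}\qquad\tfrac12(1-\beta)<\rho_0<\rho<1-\beta.
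\end{equation*}
We begin with approximation on the curve $y=x^\beta$. This is a weighted M\"untz theorem of the type proved by Fuchs~\cite{Fuchs}, and we include the short classical argument.

\begin{lemma}\label{lem: muntz}
  For every bounded continuous $f\colon[0,\infty)\to\R$ and every $\delta>0$, there is a real polynomial $S$ in two variables with $|S(x,x^\beta)-f(x)|\le\delta\exp(x^{\rho_0})$ for all $x\ge0$.
\end{lemma}

\begin{proof}
  Let $\mu$ be a signed measure on $[0,\infty)$ with $\int\exp(x^{\rho_0})\dd|\mu|<\infty$ that annihilates $x^{j+k\beta}$ for all $j,k\in\N_0$. By the Hahn--Banach theorem in $C_0([0,\infty))$, it suffices to show that $\mu=0$.

  The function $\Phi(z):=\int_{(0,\infty)}x^{z+1}\dd\mu$ is holomorphic for $\operatorname{Re}z>-1$, bounded on the imaginary axis, and zero at all points $j+k\beta$. From $\sup_{x>0}x^u\exp(-x^{\rho_0})=(u/(e\rho_0))^{u/\rho_0}$ we obtain
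  \begin{equation*}
    \log^+|\Phi(Re^{i\theta})|\le\rho_0^{-1}R\log R\,\cos\theta+O(R),\qquad|\theta|\le\pi/2.
  \end{equation*}
  Suppose that $\Phi\not\equiv0$. Carleman's formula \cite[\S3.7]{Titchmarsh} then bounds its real zeros $\lambda$ by
  \begin{equation*}
    \sum_{1<\lambda\le R}\Bigl(\frac1\lambda-\frac\lambda{R^2}\Bigr)\le\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log^+|\Phi(Re^{i\theta})|\cos\theta\dd\theta+O(1)\le\frac{\log R}{2\rho_0}+O(1).
  \end{equation*}
  Let $q:=\lceil1/(1-\beta)\rceil$. Since $(q-1)(1-\beta)<1$, the numbers $k\beta$, $0\le k<q$, are distinct modulo $1$. The left-hand side is therefore at least $q\log R-O(1)$. This is a contradiction, because $q\ge1/(1-\beta)>1/(2\rho_0)$.

  Thus $\Phi\equiv0$. By uniqueness of the Mellin transform $\mu$ is concentrated at $0$, and $\int1\dd\mu=0$ gives $\mu=0$.
\end{proof}

The next proposition is the key step. It uses one polynomial from Lemma~\ref{lem: muntz} at every dyadic scale. Because the degree of this polynomial is fixed, the construction tolerates a fixed relative deviation from the curve.

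\begin{proposition}\label{prop: cutoff}
  There is $\epsilon_\beta>0$ with the following property. Let $\cA$ and $\cG$ be as in Lemma~\ref{lem: algebra}, let $G$ be regularly varying of index $\beta$, and let $K\ge0$. Suppose that $\xi,\eta\in\cA$ satisfy
  \begin{equation*}
    \xi\ge0,\qquad\exp(\xi^\rho)\in\Lf,\qquad|\eta-G(\xi)|\le\epsilon_\beta G(\xi)+K\quad\text{a.s.}
  \end{equation*}
  Then there are events $A_J\in\cG$ with $\P(A_J)\to1$ as $J\to\infty$ and $\xi<2^J$ a.s.\ on $A_J$.
\end{proposition}

\begin{proof}
  Define the constants
  \begin{equation*}
    C_1:=1+\frac1{\rho_0},\qquad C_2:=\frac{2C_1}{1-2^{\rho_0-\rho}},\qquad\delta:=e^{-2C_2-2}.
  \end{equation*}

  \textit{Step~1: One polynomial.} Let $f(x):=1/\max(1,x)$, and choose $S$ by Lemma~\ref{lem: muntz} with $\delta/2$ in place of $\delta$. For $\tau\in(0,1]$ set
  \begin{equation*}
    D:=\{(x,y):x\ge0,\ |y-x^\beta|\le\tau(1+x)\}.
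  \end{equation*}
  By the mean value theorem, $|S(x,y)-S(x,x^\beta)|\le C\tau(1+x)^{\deg S}$ on $D$, with $C$ independent of $\tau$. We fix $\tau$ so small that $|S(x,y)-f(x)|\le\delta\exp(x^{\rho_0})$ on $D$, and set $\epsilon_\beta:=\tau/2$. All these choices depend only on $\beta$.

  The polynomial $P(x,y):=1-xS(x,y)$ satisfies $|P(x,y)-(1-x)^+|\le\delta x\exp(x^{\rho_0})$ on $D$. Since $\delta e\le1$ and $\log x\le x^{\rho_0}/\rho_0$, we have, for $(x,y)\in D$,
  \begin{equation}\label{eq: profile}
    1-2x\le P(x,y)\le1\quad\text{if }x\le1,\qquad|P(x,y)|\le\delta\exp(C_1x^{\rho_0})\quad\text{if }x\ge1.
  \end{equation}

  \textit{Step~2: Rescaling.} By the uniform convergence theorem \cite[Theorem~1.5.2]{BGT}, $G(Rx)/G(R)\to x^\beta$ uniformly in $x\in[0,1]$, because $G$ is locally bounded and has positive index. The same theorem, applied to the function $G(x)/x$ of negative index, gives $G(Rx)/(xG(R))\to x^{\beta-1}$ uniformly in $x\ge1$. Hence
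  \begin{equation*}
    \sup_{x\ge0}\frac{|G(Rx)/G(R)-x^\beta|}{1+x}\to0\qquad\text{as }R\to\infty.
  \end{equation*}
  For $x=\xi/R$ and $y=\eta/G(R)$ it follows that, almost surely,
  \begin{equation*}
    |y-x^\beta|\le\epsilon_\beta\frac{G(Rx)}{G(R)}+\frac K{G(R)}+\Bigl|\frac{G(Rx)}{G(R)}-x^\beta\Bigr|\le(\epsilon_\beta+o(1))(1+x),
  \end{equation*}
  where the $o(1)$ term is deterministic. So there is $j_0\in\N$ with $(2^{-j}\xi,\eta/G(2^j))\in D$ a.s.\ for all $j\ge j_0$.

  \textit{Step~3: The infinite product.} For $j_0\le J\le N$ let
  \begin{equation*}
    P_j:=P\Bigl(\frac\xi{2^j},\frac\eta{G(2^j)}\Bigr),\qquad n_j:=\lceil2^{j\rho}\rceil,\qquad\Psi_{J,N}:=\prod_{j=J}^NP_j^{\,n_j}\in\cA.
  \end{equation*}
  By \eqref{eq: profile} and $n_j\le2\cdot2^{j\rho}$,
  \begin{align}
    |P_j|\le1\quad\text{and}\quad|1-P_j|&\le2^{1-j}\xi&&\text{if }2^j>\xi,\label{eq: large scales}\\
    n_j\log|P_j|&\le n_j\log\delta+2C_12^{j(\rho-\rho_0)}\xi^{\rho_0}&&\text{if }2^j\le\xi.\label{eq: small scales}
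  \end{align}
  The last terms in \eqref{eq: small scales} form a geometric series, whose sum over $\{j:2^j\le\xi\}$ is at most $C_2\xi^\rho$. Therefore $|\Psi_{J,N}|\le\exp(C_2\xi^\rho)\in\Lf$.

  Since $\sum_jn_j2^{-j}<\infty$, \eqref{eq: large scales} shows that $\Psi_J:=\lim_{N\to\infty}\Psi_{J,N}$ exists a.s., and that $\Psi_J\to1$ a.s.\ as $J\to\infty$. By dominated convergence, $\Psi_J\in\cA$.

  \textit{Step~4: The product is a cut-off.} On $\{\xi<2^J\}$ we have $|\Psi_J|\le1$ by \eqref{eq: large scales}. On $\{\xi\ge2^J\}$ the product contains the index $j=\lfloor\log_2\xi\rfloor$, for which $n_j\ge\xi^\rho/2$. Keeping the term $n_j\log\delta$ in \eqref{eq: small scales} for this index, we obtain
  \begin{equation*}
    \log|\Psi_J|\le\bigl(C_2+\tfrac12\log\delta\bigr)\xi^\rho=-\xi^\rho\le-1.
  \end{equation*}
  Thus $\Psi_J$ is bounded, and hence $\cG$-measurable by Lemma~\ref{lem: algebra}(ii). The events $A_J:=\{\Psi_J>1/2\}$, $J\ge j_0$, have the required properties.
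\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: regular variation}]
  Take $\epsilon_\beta$ from Proposition~\ref{prop: cutoff}, and choose $\beta'\in(\beta,1-\rho)$. Regular variation gives $g(r)\le C(1+r)^{\beta'}$, so $X\in\cI_{\beta'}$. Since $2\rho<2-2\beta'$, Lemma~\ref{lem: tails} yields $\exp((X_T^*)^{2\rho})\in\Lf$.

  By Lemma~\ref{lem: bracket} and Fubini's theorem, for almost every $t$ we have $|\sigma_t|^2\in\cA_T$, and \eqref{eq: RV} holds a.s. For such $t$ we apply Proposition~\ref{prop: cutoff} with
  \begin{equation*}
    \xi=|X_t|^2,\qquad\eta=|\sigma_t|^2,\qquad G(x)=\kappa(t)g(\sqrt x)^2,
  \end{equation*}
  noting that $G$ is regularly varying of index $\beta$. On the resulting events $A_J\in\cG_T$ the variable $X_t$ is bounded. By Lemma~\ref{lem: algebra}(iii), $X_t$ is $\cG_T$-measurable. Continuity of the paths extends this to all $t\le T$.
\end{proof}

\section{Sharpness of the thresholds}\label{sec: negative}

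Throughout this section, $f\colon\R\to[0,1]$ is a smooth function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Our counterexamples rest on an estimate of the form
\begin{equation}\label{eq: remez}
  \E\bigl[|P|1_A\bigr]\le C\,\E\bigl[|P|1_{\{|X_T^1|\ge2\}}\bigr],\qquad\text{where }A\subset\{|X_T^1|\le1\},\quad\P(A)>0,
\end{equation}
with $C\ge 1$ and $A$ independent of the polynomial $P$. It implies
\begin{equation}\label{eq: distance}
  \P(A)\le\E\bigl[|f(X_T^1)-P|1_A\bigr]+\E\bigl[|P|1_A\bigr]\le C\,\|f(X^1_T)-P\|_{L^1}.
\end{equation}
To prove \eqref{eq: remez} we use the harmonic measure of the plane slit along two real half-lines.

\begin{lemma}\label{lem: sweep}
  For $\theta>0$ and $x\in(-\theta,\theta)$ there is a probability measure $\omega_{x,\theta}$ on $\R\setminus(-\theta,\theta)$, depending measurably on $(x,\theta)$, with the following properties.
  \begin{enumerate}
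    \item[(i)] $v(x)\le\int v\dd\omega_{x,\theta}$ for every subharmonic $v\colon\C\to[-\infty,\infty)$ with $v(z)\le C\log(2+|z|)$.
    \item[(ii)] $\int|y|^\gamma\,\omega_{x,\theta}(\d y)\le c_\gamma\theta^\gamma$ for $0<\gamma<1$, where $c_\gamma$ depends only on $\gamma$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The function $\psi(w):=2\theta w/(1+w^2)$ is holomorphic in the unit disc, and $\psi(a)=x$ for a unique $a\in(-1,1)$. It satisfies $\psi(e^{it})=\theta/\cos t$ and $|\psi(re^{it})|\le\theta/|\cos t|$ for $0\le r\le1$. Let $\omega_{x,\theta}$ be the image under $t\mapsto\theta/\cos t$ of the Poisson measure
  \begin{equation*}
    \frac{1-a^2}{|e^{it}-a|^2}\,\frac{\d t}{2\pi}.
  \end{equation*}
  For (i), apply the Poisson inequality to $v\circ\psi$ on the disc of radius $r>|a|$ and let $r\uparrow1$. Upper semicontinuity and Fatou's lemma, with the majorant $C\log(2+\theta/|\cos t|)$, give the claim. For (ii), note that the Poisson kernel is at most $1/\sin^2t\le2$ wherever $\cos^2t\le1/2$, and that $|\cos t|^{-\gamma}$ is integrable.
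\end{proof}

We will apply (i) to $v=\log\|h\|$, where $h$ is a polynomial with values in a complex $L^1$-space. Such a function is subharmonic or identically $-\infty$, and it has at most logarithmic growth.

\subsection{Fixed partitions}

The first result is a form of Krein's criterion, proved by the usual harmonic estimation; see \cite{Koosis}, and \cite{Berg} for powers of a Gaussian variable.

\begin{proposition}\label{prop: fixed partition}
  Let $\beta\in(1/2,1)$ and let $X$ solve $\d X_t=(1+X_t^2)^{\beta/2}\circ\d W_t$ with $X_0=0$. Then $X\in\cI_\beta$, and $X$ satisfies the assumptions of Theorem~\ref{thm: regular variation}. However, for every partition $\pi$,
  \begin{equation*}
    \inf_{\bl}\|f(X_T)-\bl(\hbbX_T^\pi)\|_{L^1}>0,
  \end{equation*}
  and the law of $X_t$ is moment-indeterminate for every $t>0$.
\end{proposition}

\begin{proof}
  The It\^o drift is $\frac\beta2X_t(1+X_t^2)^{\beta-1}$, which gives the first two assertions. We have $\varphi(X)=W$ for $\varphi(x):=\int_0^x(1+y^2)^{-\beta/2}\dd y$, and $|\varphi(x)|\le C|x|^{1-\beta}$. Let $\pi=\{t_0,\dots,t_n\}$. On $\{|X_{t_{n-1}}|\le1\}$, the conditional density $\varrho$ of $X_T$ given $\cF_{t_{n-1}}$ therefore satisfies
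  \begin{equation*}
    C^{-1}\exp(-C|x|^{2-2\beta})\le\varrho(x)\le C.
  \end{equation*}
  For a polynomial $P$ in one variable, set $u(\zeta):=\int_{-1}^1|P(x+\zeta)|\dd x$. For real $\zeta$ with $|\zeta|\ge3$,
  \begin{equation*}
    u(\zeta)\le C\exp(C|\zeta|^{2-2\beta})\int_{|x|\ge2}|P|\varrho\dd x.
  \end{equation*}
  Since $2-2\beta<1$, Lemma~\ref{lem: sweep}, applied to $\log u$ and $\omega_{0,3}$, gives
  \begin{equation*}
    \int_{-1}^1|P|\varrho\dd x\le Cu(0)\le C\int_{|x|\ge2}|P|\varrho\dd x.
  \end{equation*}
  Integrating over the earlier values of $X$, we obtain \eqref{eq: remez} for all polynomials in $(X_t)_{t\in\pi}$, with $A=\{|X_{t_{n-1}}|\le1,\ |X_T|\le1\}$. The lower bound follows from \eqref{eq: chen} and \eqref{eq: distance}.

  For the horizon $t$ and the partition $\{0,t\}$, the Hahn--Banach theorem now provides a nonzero function $F$ of $X_t$ with $|F|\le1/2$ that is orthogonal to all powers of $X_t$. Under $(1+F)\P$, the variable $X_t$ has the same moments but a different law.
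\end{proof}

\subsection{Vanishing mesh}

The preceding argument moves the value of the path at one time, and this is no longer sufficient when the mesh vanishes. Moving the path forces a change of its volatility, which polynomials can detect. Changing the volatility in turn forces a change of the path at earlier times. We construct an equation for which this cascade of corrections dies out.

\begin{theorem}\label{thm: counterexample}
  Let $\beta\in(2/3,1]$. There are $x_0\in\R^4$ and a measurable $\sigma\colon[0,T]\times\R^4\to\R^{4\times2}$, Lipschitz continuous in $x$ uniformly in $t$, with
  \begin{equation*}
    C^{-1}(1+|x|)^\beta\le|\sigma(t,x)|\le C(1+|x|)^\beta,
  \end{equation*}
  such that the solution of $\d X_t=\sigma(t,X_t)\dd W_t$, $X_0=x_0$, has the following properties.
  \begin{enumerate}
    \item[(i)] There is $c>0$ such that, for all linear functionals $\bl$ and all partitions $\pi$,
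    \begin{equation*}
      \|f(X_T^1)-\bl(\hbbX_T^\pi)\|_{L^1}\ge c\qquad\text{and}\qquad\|f(X_T^1)-\bl(\hbbX_T)\|_{L^1}\ge c.
    \end{equation*}
    \item[(ii)] There is a probability measure equivalent to $\P$ under which $X$ has a different law, while $\hbbX_T$ and all $\hbbX_T^\pi$ have the same expectations as under $\P$.
  \end{enumerate}
\end{theorem}

The proof constructs a Jensen measure in the sense of \cite{Gamelin}. The scheme of resampling variables until all constraints hold, controlled by a subcritical branching process, is modelled on the algorithm of Moser and Tardos~\cite{MT}.

\begin{proof}
  Since $\beta>2/3$, we can fix an exponent $s$ with
  \begin{equation*}
    2-2\beta<s<\beta.
  \end{equation*}
  Set $\theta_0:=3^{1/\beta}$ and $c_*:=\max(c_s,c_{s/\beta})$, with the constants of Lemma~\ref{lem: sweep}. Fix $L\ge1$ with $5c_*L^{-s}\le1/4$.

  \textit{Step~1: The equation.} For $k\in\N$ let $t_k:=2^{1-k}T$ and $J_k:=(t_{k+1},t_k]$, an interval of length $\delta_k:=2^{-k}T$. Note that larger $k$ means earlier times. Split $x\in\R^4$ into the blocks $(x^1,x^2)$ and $(x^3,x^4)$. On $J_k$, call the first block \emph{active} and the second \emph{frozen} if $k$ is odd, and conversely if $k$ is even. At $t=0$ use the convention of $J_1$. Let $\Pi(t)\colon\R^2\to\R^4$ be the inclusion of the active block, and let $y(t,x)$ be the second coordinate of the frozen block. Set $x_0:=(0,1,0,1)$ and
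  \begin{equation*}
    \sigma(t,x):=\min\Bigl\{\max\bigl\{|y(t,x)|,\Lambda^{-1}(1+|x|)^\beta\bigr\},\ \Lambda(1+|x|)^\beta\Bigr\}\,\Pi(t),
  \end{equation*}
  where $\Lambda\ge1$ will be chosen in Step~3. This coefficient has the stated regularity and growth.

  Let $Y$ solve the untruncated equation $\d Y_t=|y(t,Y_t)|\,\Pi(t)\dd W_t$, $Y_0=x_0$. Call a path $x$ \emph{good} if
  \begin{equation*}
    \Lambda^{-1}(1+|x_t|)^\beta\le|y(t,x_t)|\le\Lambda(1+|x_t|)^\beta\qquad\text{for all }t\in(0,T].
  \end{equation*}
  By pathwise uniqueness up to the first time at which $Y$ violates these bounds, we have $X=Y$ a.s.\ on the event that $Y$ is good.

  \textit{Step~2: Coordinates for $Y$.} The process $\widetilde W:=\int\operatorname{sgn}(y(t,Y_t))\dd W_t$, with $\operatorname{sgn}0:=1$, is a planar Brownian motion. Let $N_k$ be its increment over $J_k$ and $B_k$ its bridge over $J_k$. Let $z_k=(z_k^1,z_k^2)$ be the value at time $t_k$ of the block of $Y$ that is active on $J_k$. On $J_k$, the frozen block of $Y$ equals $z_{k+1}$ and the active block equals
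  \begin{equation}\label{eq: path}
    z_{k+2}+\frac{t-t_{k+1}}{\delta_k}(z_k-z_{k+2})+z_{k+1}^2B_k(t),\qquad\text{where }z_k=z_{k+2}+z^2_{k+1}N_k.
  \end{equation}
  Here and below, upper indices on $z$ and $\zeta$ denote coordinates. We write $Y=\Gamma(z,B)$ for this representation in terms of $z=(z_k)$ and $B=(B_k)$. For fixed $t$ and $B$, the value $\Gamma(z,B)_t$ is an affine function of finitely many coordinates of $z$, so it also makes sense for complex $z$.

  The bridge $B_k$ is independent of $\cF_{t_{k+1}}\vee\sigma(N_1,\dots,N_k)$, and both $z$ and $(B_j)_{j>k}$ are measurable with respect to this $\sigma$-field. Hence $z,B_1,B_2,\dots$ are independent. By continuity at time $0$, we have $z_k\to(0,1)$ and $\sup|B_k|\to0$ a.s. The recursion in \eqref{eq: path} gives $\P(z_k^2=0)\le\P(z^2_{k+1}=0)$, so these probabilities all vanish. Consequently, given $(z_k)_{k>n}$ and $B$, the vector $(z_1,\dots,z_n)$ has the density $\prod_{k\le n}p_k(z)$, where
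  \begin{equation*}
    p_k(z):=\frac1{2\pi\delta_k|z_{k+1}^2|^2}\exp\Bigl(-\frac{|z_k-z_{k+2}|^2}{2\delta_k|z_{k+1}^2|^2}\Bigr).
  \end{equation*}
  Define the event
  \begin{equation*}
    A:=\bigl\{|z_k-(0,1)|\le\tfrac12\text{ and }\sup|B_k|\le1\text{ for all }k\in\N\bigr\}.
  \end{equation*}
  For large $n$, the conditions with $k>n$ hold with positive probability. Given these, the remaining finitely many conditions hold with positive probability. So $\P(A)>0$.

  Fix a polynomial $P$ in finitely many values of a path. For finitely supported complex sequences $\zeta=(\zeta_k^1,\zeta_k^2)_{k\in\N}$, set
  \begin{equation*}
    u(\zeta):=\E\bigl[|P(\Gamma(z+\zeta,B))|1_A\bigr].
  \end{equation*}
  The function $u$ depends on finitely many coordinates and has polynomial growth. Lemma~\ref{lem: sweep}(i) applies to $\log u$ in each coordinate separately.

  \textit{Step~3: Balanced shifts.} A \emph{site} is a pair $a=(k,i)\in\N\times\{1,2\}$, and its \emph{level} is $|a|:=k$. Two distinct sites are \emph{neighbours} if their levels differ by at most one, so each site has at most five neighbours. The \emph{size} of $\zeta$ at a site is
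  \begin{equation*}
    r_{(k,1)}:=|\zeta_k^1|,\qquad r_{(k,2)}:=|\zeta_k^2|^{1/\beta}.
  \end{equation*}
  Call a real, finitely supported $\zeta$ \emph{balanced} if
  \begin{enumerate}
    \item[(B1)] every size is either $0$ or at least $\theta_0$,
    \item[(B2)] $r_a\le L\max(\theta_0,r_{a'})$ whenever $a$ and $a'$ are neighbours.
  \end{enumerate}
  In this step all constants, including those implicit in $\asymp$, depend only on $\beta,s,L$ and $T$.

  Let $\zeta$ be balanced and work on $A$. Put $\bar z:=z+\zeta$ and $\mu_k:=1+r_{(k+1,2)}$. By (B1), either $\zeta_{k+1}^2=0$ or $|\zeta^2_{k+1}|\ge3$, while $z_{k+1}^2\in[\frac12,\frac32]$. Hence
  \begin{equation}\label{eq: vol size}
    |\bar z_{k+1}^2|\asymp\mu_k^\beta.
  \end{equation}
  All other sites of the levels $k$, $k+1$ and $k+2$ are neighbours of $(k+1,2)$. Thus (B2) gives
  \begin{equation}\label{eq: path size}
    |\bar z_k|+|\bar z_{k+1}|+|\bar z_{k+2}|\le C\mu_k\qquad\text{and}\qquad\mu_k\le C(1+|\bar z_{k+1}^1|).
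  \end{equation}
  By \eqref{eq: path} it follows that $1+|\Gamma(\bar z,B)_t|\asymp\mu_k$ for $t\in J_k$. In view of \eqref{eq: vol size}, we can now fix $\Lambda$ such that $\Gamma(z+\zeta,B)$ is good on $A$ for every balanced $\zeta$.

  In particular this applies to $\zeta=0$. Therefore, up to a null set,
  \begin{equation}\label{eq: u zero}
    A\subset\{X=Y\}\cap\{|X_T^1|\le1\},\qquad\text{and}\qquad u(0)=\E\bigl[|P(X)|1_A\bigr].
  \end{equation}

  Now let $\zeta$ be balanced with $\zeta_1^1\ne0$, and let $n$ be the largest level in its support. On $A$ we have $|\Gamma(\bar z,B)_T^1|=|\bar z_1^1|\ge2$. Moreover, by \eqref{eq: vol size}, \eqref{eq: path size} and $s>2-2\beta$,
  \begin{equation*}
    \log\frac{p_k(z)}{p_k(\bar z)}\le\log\bigl(4|\bar z_{k+1}^2|^2\bigr)+C2^k\mu_k^{2-2\beta}\le C2^k\mu_k^s.
  \end{equation*}
  Since some site of level $n$ has size at least $1$, summation over $k\le n$ gives
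  \begin{equation*}
    \prod_{k\le n}p_k(z)\le e^{CH(\zeta)}\prod_{k\le n}p_k(z+\zeta)\quad\text{on }A,\qquad\text{where }H(\zeta):=\sum_a2^{|a|}r_a^s.
  \end{equation*}
  We condition on $(z_k)_{k>n}$ and $B$, insert this bound, and translate the integration variables $z_1,\dots,z_n$ by $\zeta$. This yields
  \begin{equation}\label{eq: shift bound}
    u(\zeta)\le e^{CH(\zeta)}\,\E\bigl[|P(Y)|1_{\{Y\text{ good},\ |Y_T^1|\ge2\}}\bigr]\le e^{CH(\zeta)}\,\E\bigl[|P(X)|1_{\{|X_T^1|\ge2\}}\bigr].
  \end{equation}

  \textit{Step~4: A Jensen measure on balanced shifts.} On an auxiliary probability space, with expectation $\mathbf E$, we construct a random balanced $\zeta^*$ whose size at the site $(1,1)$ is nonzero, whose law does not depend on $P$, and which satisfies
  \begin{equation}\label{eq: jensen}
    \mathbf E[H(\zeta^*)]<\infty,\qquad\log u(0)\le\mathbf E[\log u(\zeta^*)].
  \end{equation}
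  A \emph{request} is a pair $(a,\theta)$ consisting of a site and a number $\theta\ge\theta_0$. Start with $\zeta=0$ and a queue containing the single request $((1,1),\theta_0)$, which has generation $0$. As long as the queue is nonempty, remove its first request $(a,\theta)$, where $a=(k,i)$, and proceed as follows.
  \begin{itemize}
    \item If the current size at $a$ is at least $\theta$, do nothing.
    \item Otherwise, replace the current value $x$ of $\zeta_k^i$ by a sample from $\omega_{x,\theta}$ if $i=1$, and from $\omega_{x,\theta^\beta}$ if $i=2$. Let $r\ge\theta$ be the new size at $a$. If $r\ge L\theta_0$, append the request $(a',r/L)$ for each neighbour $a'$ of $a$. These requests belong to the next generation.
  \end{itemize}
  Sizes never decrease. Since $s<\beta$, Lemma~\ref{lem: sweep}(ii), with $\gamma=s$ or $\gamma=s/\beta$, shows that in each resampling the conditional expectation of $r^s$ given the past is at most $c_*\theta^s$.

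  Let $\Sigma_m$ be the sum of $r^s$ over the resamplings caused by requests of generation $m$; there are at most $5^m$ of them. Then
  \begin{equation*}
    \mathbf E[\Sigma_0]\le c_*\theta_0^s,\qquad\mathbf E[\Sigma_{m+1}]\le5c_*L^{-s}\,\mathbf E[\Sigma_m]\le\tfrac14\mathbf E[\Sigma_m].
  \end{equation*}
  Hence $\Sigma:=\sum_{m\ge0}2^{m+1}\Sigma_m$ is integrable. Each resampling contributes at least $1$ to $\Sigma$, so the procedure terminates a.s. Let $\zeta^*$ be its output.

  Property (B1) holds by construction, and the size at $(1,1)$ is at least $\theta_0$. If the final size at a site $a$ satisfies $r_a\ge L\theta_0$, then the last resampling at $a$ issued requests that force $r_{a'}\ge r_a/L$ at all neighbours $a'$. This proves (B2). Requests of generation $m$ concern sites of level at most $m+1$, so $H(\zeta^*)\le\Sigma$.

  Finally, let $\zeta^{(j)}$ be the state after $j$ requests have been processed, with $\zeta^{(j)}=\zeta^*$ after termination. All its coordinates are bounded by $\Sigma^{1/s}$. Therefore $\log u(\zeta^{(j)})\le C_P\log(2+\Sigma)$ for a constant $C_P$ depending on $P$, and this majorant is integrable. By Lemma~\ref{lem: sweep}(i), the sequence $\mathbf E[\log u(\zeta^{(j)})]\in[-\infty,\infty)$ is nondecreasing in $j$. Fatou's lemma now gives the second assertion in \eqref{eq: jensen}.

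  \textit{Step~5: Conclusion.} Combining \eqref{eq: u zero}, \eqref{eq: shift bound} and \eqref{eq: jensen}, we obtain
  \begin{equation*}
    \E\bigl[|P(X)|1_A\bigr]\le e^{C\mathbf E[H(\zeta^*)]}\,\E\bigl[|P(X)|1_{\{|X_T^1|\ge2\}}\bigr].
  \end{equation*}
  This is \eqref{eq: remez} for all of $\cP_T$. By \eqref{eq: distance}, $f(X_T^1)$ has positive $L^1$-distance from $\cP_T$, and hence from $\cA_T$. By \eqref{eq: chen} and Lemma~\ref{lem: bracket}, this proves (i).

  The Hahn--Banach theorem gives a nonzero $\cF_T^X$-measurable $F$ with $|F|\le1/2$ that is orthogonal to $\cA_T$. Then $(1+F)\P$ is a probability measure equivalent to $\P$. Under it, $X$ is a semimartingale with the same Stratonovich integrals and a different law. This proves (ii).
\end{proof}

Theorem~\ref{thm: two thirds}, Proposition~\ref{prop: fixed partition} and Theorem~\ref{thm: counterexample} together give the thresholds.

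\begin{corollary}
  Let $\beta\in[0,1]$, and consider processes of arbitrary finite dimension.
  \begin{enumerate}
    \item[(i)] Every $X\in\cI_\beta$ is universal along every partition if and only if $\beta\le1/2$.
    \item[(ii)] Every $X\in\cI_\beta$ is asymptotically universal if and only if $\beta\le2/3$.
    \item[(iii)] Every $X\in\cI_\beta$ is determined by its expected signature if and only if $\beta\le2/3$.
  \end{enumerate}
\end{corollary}

\begin{remark}
  For $2/3<\beta<1$, the process of Theorem~\ref{thm: counterexample} satisfies \eqref{eq: RV} with $g(r)=(1+r)^\beta$, a constant $\kappa$, and some $\epsilon<1$ in place of $\epsilon_\beta$. So the smallness of $\epsilon_\beta$ in Theorem~\ref{thm: regular variation} is essential. The example is degenerate and its coefficient is discontinuous in time. We do not know whether universality can fail, for some $\beta<1$, for a scalar equation $\d X=\sigma(X)\dd W$ in $\cI_\beta$.
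\end{remark}

\begin{remark}
  Theorem~\ref{thm: regular variation} does not extend to $\beta=1$, because the classical obstruction for the lognormal law~\cite{Heyde} persists on path space. Let $X=e^W$. For $k\ge0$, let $U_k:=(T(k+2)^{-1/4},T(k+1)^{-1/4})$, let $d_k\asymp(k+1)^{-5/4}$ be the length of $U_k$, and let $\Delta_k$ be the increment of $W$ over $U_k$. Consider
  \begin{equation*}
    F:=\Delta_0\prod_{k\ge1}\Bigl(1-\frac{\Delta_k^2-d_k}{(kd_k)^2}\Bigr).
  \end{equation*}
  The factors of the product are independent, with mean $1$ and variance $O(k^{-3/2})$. Hence the product converges in $L^2$ and $F\ne0$.

  A monomial in $\cP_T$ has the form $\exp(\int h\dd W)$ with $h$ bounded, nonincreasing and $\N_0$-valued. Let $h_k$ be the mean of $h$ on $U_k$. By the Cameron--Martin formula, $\E[F\exp(\int h\dd W)]$ is a multiple of $h_0\prod_{k\ge1}(1-h_k^2/k^2)$. If $k\ge 0$ is minimal with $\sup_{U_k}h\le k$, then monotonicity forces $h\equiv k$ on $U_k$, so one factor vanishes. Thus $F$ is orthogonal to $\cP_T$, and $X$ is not asymptotically universal.
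\end{remark}

\section{Approximation in local and stochastic volatility models}\label{sec: applications}

Condition \eqref{eq: G} passes from the components of a process to the whole process, and from the spot variance to the process itself.

\begin{corollary}\label{cor: models}
  An It\^o process $X$ is asymptotically universal and determined by its expected signature in each of the following cases.
  \begin{enumerate}
    \item[(i)] The coordinates of $X$ split into groups, each of which satisfies the assumptions of Theorem~\ref{thm: two thirds}(ii) or of Theorem~\ref{thm: regular variation}.
    \item[(ii)] We have $|\sigma_t|^2=V_t$ and $|b_t|\le K(1+X_t^*+V_t^*)$, where $V$ is a scalar It\^o process satisfying the assumptions of Theorem~\ref{thm: two thirds}(ii) or of Theorem~\ref{thm: regular variation}.
  \end{enumerate}
\end{corollary}

\begin{proof}
  By Proposition~\ref{prop: criterion}, it suffices to verify \eqref{eq: moments} and \eqref{eq: G}.

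  (i) Each group satisfies both conditions, and the closed algebra generated by a group is contained in that of $X$.

  (ii) Gronwall's lemma gives $X_T^*\le C(1+V_T^*+M_T^*)$. Together with the Burkholder--Davis--Gundy inequality, this yields \eqref{eq: moments}. By Lemma~\ref{lem: bracket} and continuity, $V_t\in\cA_T$ for all $t$. Since $V$ satisfies \eqref{eq: G}, the events $A_n:=\{V_T^*\le n\}$ belong to $\cG_T$. On $A_n$ we have $\int_0^T|\sigma_t|^2\dd t\le nT$, so $\E[e^{X_T^*}1_{A_n}]<\infty$ by \eqref{eq: bernstein}. Lemma~\ref{lem: algebra}(iii) gives \eqref{eq: G}.
\end{proof}

\begin{example}[CEV models]
  Consider assets $\d S^i_t=\mu^i_tS_t^i\dd t+\nu_i(S^i_t)^{\beta_i}\dd W^i_t$, absorbed at zero, with $\beta_i\in(0,1)$, $\nu_i>0$, bounded progressive $\mu^i$, and arbitrarily correlated Brownian motions $W^i$. Each $S^i$ satisfies \eqref{eq: RV} with $\kappa=1$ and $g(r)=\nu_i\max(1,r)^{\beta_i}$. By Corollary~\ref{cor: models}(i), every $p$-integrable payoff of the price paths can be approximated in $L^p$ by linear functionals of the signature of the discretely observed, untransformed prices, as the mesh tends to zero.
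\end{example}

\begin{example}[Polynomial volatility]
  Let $Z$ be a non-degenerate Ornstein--Uhlenbeck process with deterministic initial value, and let $q$ be a polynomial of degree $n\ge1$. Consider the log-price $\d X_t=-\frac12q(Z_t)^2\dd t+q(Z_t)\dd W_t$, where $W$ may be correlated with $Z$. For $n=5$ this is a time-homogeneous version of the quintic model of \cite{AIL}. By It\^o's formula, the drift of $V=q(Z)^2$ is a polynomial in $Z$ of degree at most $2n$, and so is bounded by $C(1+V)$. The absolute value of its volatility is asymptotic to a positive multiple of $V^{1-1/(2n)}$ as $|Z|\to\infty$. Hence $V$ satisfies \eqref{eq: RV} with $\beta=1-1/(2n)$. By Corollary~\ref{cor: models}(ii), for every degree $n$ the log-price alone is asymptotically universal and determined by its expected signature.
\end{example}

\end{document}
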